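# The Complexity of Repeated Coverage with Node Counting on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number $T_k$ of steps that Node Counting needs to cover a connected undirected graph $k$ times in a row, starting from zero counts and never resetting them. We show that the worst case, over graphs with at most $n$ states and over all ways of breaking ties, is $2^{\Theta(nk)}$. The lower bound holds on trees of maximum degree three. Thus the exponential slowdown of the first covering can compound indefinitely. We also determine the growth of $T_k$ on each fixed graph. It is $\Theta(k)$, $\Theta(k^2)$ or $2^{\Theta(k)}$, with constants that depend on the graph. A matching condition decides which case occurs, regardless of how ties are broken, and the visit frequencies converge exactly in the first two cases.

## 1 Introduction

Node Counting moves an agent to a neighboring state that it has visited least often. It serves as a model of ant robots that clean or patrol terrain [Koenig et al., 2001; Koenig, 2010] and as a rule for circulating a token in a network [Malpani et al., 2005]. In these applications the agent keeps its counts and covers the graph again and again.

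The known lower bounds mostly concern the first covering. [Szymanski and Koenig, 1998] construct undirected trees on which Node Counting, with unfavorable tie-breaking, needs $n^{\Omega(\sqrt n)}$ steps to reach a goal state. To our knowledge, no published lower bound has a larger order in the exponent. [Akash et al., 2017] give a similar construction and an upper bound of $O(n\Delta^d)$ for maximum degree $\Delta$ and diameter $d$. For later coverings, [Koenig et al., 2001] measure visit frequencies experimentally, and [Malpani et al., 2005] observe that the length of a covering can grow without bound on some graphs. By contrast, every covering has polynomial length if one counts edge traversals [Cooper et al., 2011] or uses Learning Real-Time A* (LRTA*) [Korf, 1990].

The trees of Szymanski and Koenig leave open whether Node Counting is slow only while it starts up. Each of their passes multiplies the counts by a polynomial factor and reaches one level further, and the construction is exhausted once the passes span the tree. One might therefore hope that each later covering costs only a polynomial factor. We prove two results.

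1. There are trees of maximum degree three on which one run of Node Counting satisfies $T_k\ge(3/2)^{k(n-12)/7}$ for all $k\ge 1$. This is optimal up to the constant in the exponent (Theorem 1). As in the earlier construction, ties are broken by an adversary who knows the history.
2. On every connected undirected graph, $T_k$ is linear, quadratic or exponential in $k$, and the case is the same for all runs. We characterize the three cases (Theorem 2). For example, the growth is exponential on every tree that has two leaves at odd distance and no perfect matching.

Our trees are grids with blocked cells. For such grids and worst-case tie-breaking, the special case $k=1$ answers the question of polynomial cover time in [Koenig, 2010] negatively.

We use the following notation. The graph is finite, simple, undirected and connected. Its set of states is $S$, with $n=|S|\ge2$. The set of neighbors of a state $s$ is $N(s)$, and $N(Z)=\bigcup_{s\in Z}N(s)$. Figure 1 shows the method. LRTA* is obtained by replacing Line 2 with $u(s):=1+u(s')$.

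```
All u-values start at zero, and s is the start state.
Repeat forever:
  1. Pick any neighbor s' of s with the smallest u-value.
  2. u(s) := u(s) + 1.
  3. s := s'.
```
*Figure 1: Node Counting without a goal state*

A *run* is any sequence $s_0,s_1,\dots$ that Figure 1 can produce. We write $u_t(s)=|\{i<t:s_i=s\}|$, so that $\sum_s u_t(s)=t$. Let $T_0=0$, and let $T_k$ be the first time $t$ at which $s_{T_{k-1}},\dots,s_t$ includes every state. This part of the run is the $k$th *covering*.

For comparison, LRTA* satisfies $T_k\le 2ndk$. Its values at adjacent states differ by at most one, and the values of the $n-1$ states other than $s_t$ sum to $t$. While some state is not visited, all values stay within $d$ of its value, which can last for at most $2nd$ steps.

## 2 Complexity of Repeated Coverage in the Worst Case

We begin with the upper bound. It rests on a comparison of adjacent counts, as in [Akash et al., 2017].

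**Lemma 1** *In every run, $t+2\le n8^n(u_t(w)+2)$ for all times $t$ and states $w$. Consequently, $T_k\le2(n8^n)^k$.*

**Proof:** Let $v$ and $v'$ be adjacent. Before time $t$, each move from $v$ to a given neighbor finds that neighbor with a different u-value, and this value is at most $u_t(v')$. Hence $u_t(v)\le\deg(v)(u_t(v')+1)$, which gives
$$u_t(v)+2\le2^{\deg(v)}(u_t(v')+2).$$
A state is adjacent to at most three states of a shortest path, so the degrees along such a path sum to at most $3n$. Therefore $u_t(v)+2\le8^n(u_t(w)+2)$ for all $v$ and $w$. Summing over $v$ proves the first claim.

A state that is not visited during $[T_k,t)$ has u-value at most $T_k$ at time $t$. Thus $T_{k+1}$ is finite, and $T_{k+1}+2\le n8^n(T_k+2)$. ∎

For the lower bound, consider the tree $G_m$ of Figure 2, where $m\ge2$. It is a row of *blocks* $X_0,\dots,X_{2m}$.

- A block with an even index is a *cell*. It consists of a *center*, a left and a right *port* adjacent to the center, and one leaf attached to each port.
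- A block with an odd index consists of a *post* and one leaf attached to it. The post of $X_j$ is adjacent to the right port of $X_{j-1}$ and the left port of $X_{j+1}$.

We call $X_0$ and $X_{2m}$ *end cells* and the other cells *interior cells*. An end cell has an *inner* port, which is adjacent to a post, and an *outer* port, which is not. The tree has $n=7m+5$ states and maximum degree three, and it is an induced subgraph of a grid with three rows.

```
  o   o   o   o   o   o
  |   |   |   |   |   |
  p-c-p-g-p-c-p-g-p-c-p
        |       |
        o       o

   X0   X1  X2  X3  X4
```
*Figure 2: The tree $G_2$, with centers c, ports p, posts g and leaves o*

Our plan is to make Node Counting move between blocks as LRTA* moves on a path, with counts that are exponential in the values of LRTA*. The cells keep the relevant counts exactly tied, however large they become, so the adversary never loses control of the direction.

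**The run on the path.** Give node $j$ of the path $0,\dots,2m$ a *level* $L_j$, initially $0$ for even $j$ and $1$ for odd $j$. Start LRTA* at node $2m$ with the levels as its values. Call its run *admissible* if ties at node $1$ are always broken toward $0$, and ties at node $2m-1$ are always broken toward $2m$.

By induction, adjacent levels always differ by exactly one, and the node just left is one level above the current node $j$. There are thus two kinds of departure from $j$.

- If all neighbors are higher, then $L_j$ increases by two and any neighbor can be chosen. We call this a *first departure*.
- Otherwise, $L_j$ is unchanged and LRTA* moves to the unique lower neighbor. We call this a *second departure*.

Nodes $0$ and $2m$ have only first departures. At every other node the two kinds alternate, and each first departure is followed by a second departure to the other side, because that side is not visited in between. Even nodes begin with a first departure. Odd nodes begin with a second departure to the left. This walk is closely related to the discrete model of self-repelling motion in [Tóth and Werner, 1998].

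**The counts.** Let $b_0=b'_0=2$. For $i\ge0$, define
$$a_i=\tfrac32b_i+i+3,\qquad b_{i+1}\in\{a_i+2i+3,\ a_i+2i+4\},\qquad b_{i+1}\text{ even},$$
$$a'_i=\tfrac32b'_i+\tfrac i2+3,\qquad b'_{i+1}\in\{a'_i+2i+3,\ a'_i+2i+4\},\qquad b'_{i+1}\equiv i+1\pmod 2.$$
The parity conditions determine the sequences and make all terms integers. The first terms are as follows.

| $i$ | $b_i$ | $a_i$ | $b'_i$ | $a'_i$ |
|---|---|---|---|---|
| 0 | 2 | 6 | 2 | 6 |
| 1 | 10 | 19 | 9 | 17 |
| 2 | 24 | 41 | 22 | 37 |
| 3 | 48 | 78 | 45 | 72 |

**Lemma 2** *For all $i\ge0$, we have $b_{i+1}\ge\frac32b_i+6$ and $b'_{i+1}\ge\frac32b'_i+6$, and*
$$b'_i\le b_i\le b'_{i+1}-2,\qquad a'_i\le a_i\le a'_{i+1}.$$

**Proof:** The growth bounds follow from the definitions.

The inequalities $b'_i\le b_i$ and $a'_i\le a_i$ hold for $i\le1$ by the table. If $i\ge1$ and $b'_i\le b_i$, then $a'_i\le a_i-i/2$. By integrality $a'_i\le a_i-1$, and so $b'_{i+1}\le b_{i+1}$.

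For the remaining inequalities we show by induction that $b'_{i+1}-b_i\ge i+2$. This holds for $i=0$. If it holds for $i$, then
$$a'_{i+1}-a_i=\tfrac32(b'_{i+1}-b_i)+\tfrac{1-i}2\ge i+3,$$
and hence $b'_{i+2}-b_{i+1}\ge a'_{i+1}-a_i+1\ge i+4$. ∎

Node Counting starts at the center of $X_0$. In *pass zero* it walks to the right until it arrives at the right port of $X_{2m}$. On the way it visits the leaf of each post once and no other leaf. This is legal, since every move either leaves a leaf or enters an unvisited state. Afterwards, each post has u-value $2$. The leaves of posts, the centers, and the ports adjacent to posts have u-value $1$. All other u-values are zero.

The *exit value* of a move between two blocks is the u-value of the state that is left, after its increment.

**Lemma 3** *For every admissible run of LRTA\*, pass zero can be continued to a run of Node Counting that visits the blocks in the order in which LRTA\* visits their indices. The exit values are as follows, where levels are taken after the update.*

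| Block that is left | Level | Exit value |
|---|---|---|
| interior cell | $2i+2$ | $a_i$ |
| end cell | $2i+2$ | $a'_i$ |
| post, toward an end cell, with $i\ge1$ | $2i+1$ | $b'_i$ |
| post, in all other cases | $2i+1$ | $b_i$ or $b_i+1$ |

**Proof by induction on the number of moves between blocks:**

While Node Counting is in one block, each adjacent block was last left toward that block. The u-values that it sees in adjacent blocks are therefore the exit values for their current levels. The only exception is a cell at level $0$, whose port has u-value $1$. It suffices to describe the moves inside each kind of block and check them against these values.

**Part 1: Posts.** The u-value of a post is the number of its moves to its leaf plus the number of its moves to ports. Put $\lambda_i=b_i-2i-1$ and $\lambda'_i=b'_i-2i-1$. The definitions and Lemma 2 give
$$\lambda_{i+1}\in\{a_i,a_i+1\},\qquad\lambda'_{i+1}\in\{a'_i,a'_i+1\},\qquad\lambda_i\le\lambda'_{i+1}\le\lambda_{i+1}.$$
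We maintain that, after its second departure at level $2i+1$, the post has made $2i+2$ moves to ports and its leaf has u-value $\lambda_i$.

When Node Counting first returns to the post after pass zero, the leaf and the port on the left have u-value $1$, and the port on the right has u-value $6$. It moves left, with exit value $3=b_0+1$. This establishes the claim for $i=0$.

Now suppose that the post has level $2i+1$ and both adjacent cells have level $2i+2$. We distinguish two cases.

*1: Both cells are interior.* Both ports have u-value $a_i$. Node Counting shuttles between the post and its leaf until the leaf has u-value $\lambda_{i+1}$. It can then move to either port, with exit value $\lambda_{i+1}+2i+3=b_{i+1}$.

When it returns, that port has u-value $a_{i+1}\ge a_i$. It moves at once to the other port, with exit value $b_{i+1}+1$.

*2: One cell is an end cell.* The ports have u-values $a'_i\le a_i$. Node Counting raises the leaf to $\lambda'_{i+1}$ and enters the end cell, as admissibility requires. The exit value is $b'_{i+1}$.

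When it returns, that port has u-value $a'_{i+1}\ge a_i$. It raises the leaf to $\lambda_{i+1}$ and enters the interior cell, with exit value $\lambda_{i+1}+2i+4=b_{i+1}+1$.

**Part 2: Basic moves in a cell.** A *trip* with target $x$ goes from the center to a port, shuttles between the port and its leaf until the leaf has u-value $x$, and goes back to the center. Let $y$ be the u-value of the center after it has been left. The trip is legal provided that:

- the chosen port has a u-value no larger than that of the other port;
- $x\in\{y,y+1\}$, and the leaf starts at a u-value $x_0\le x$;
- the post adjacent to the chosen port, if there is one, has u-value at least $y$.

The trip adds $x-x_0+1$ to the port.

A cell is *in position* $(\sigma,\rho)$ if Node Counting has just arrived at its center, the center and both leaves have u-value $\sigma$, and both ports have u-value $\rho$. For an end cell we require instead that the inner port has u-value $\rho$ and the outer port has u-value $\rho-1$.

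A *round* consists of one trip to each port, both with target $\sigma+2$. In an end cell the outer port goes first. A round changes position $(\sigma,\rho)$ to $(\sigma+2,\rho+3)$. It is legal if the adjacent posts have u-values at least $\sigma+2$.

An *exit* goes from the center to a port of smallest u-value, visits the leaf once, and moves from the port to the post. It is legal if, for some $\sigma$, the leaf starts at $\sigma$, the post has u-value $\sigma$ or $\sigma+1$, and the center has u-value $\sigma+1$ or $\sigma+2$ after it has been left.

The corresponding *re-entry* begins when Node Counting comes back to this port. It visits the leaf once more, which raises the leaf to $\sigma+2$, and moves from the port to the center. It is legal if the post then has u-value at least $\sigma+2$. An exit and a re-entry each add two to the port.

When Node Counting is in a cell for the first time from the end of pass zero on, it is at the right port, and the adjacent posts have u-values $2$ or $3$. It raises the right leaf to $2$, moves to the center, and makes a trip to the left port with target $2$. This adds three to each port. The cell is then in position
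$$(2,4)=(b_0,a_0-2)=(b'_0,a'_0-2).$$

**Part 3: Interior cells.** Suppose that the cell is in position $(b_i,a_i-2)$ and both adjacent posts have level $2i+1$. Their u-values lie in $\{b_i,b_i+1\}$. Node Counting can exit through either port, so it can follow the first departure of LRTA*. The exit value is $a_i$.

When it comes back, the post on that side has u-value at least $b_{i+1}\ge b_i+2$. It re-enters and exits through the other port, again with exit value $a_i$. This is the second departure.

When it comes back from that side, it re-enters and reaches position $(b_i+2,a_i+2)$. Both posts now have level $2i+3$ and u-values at least $b_{i+1}$. Since $b_i$ and $b_{i+1}$ are even, rounds lead to the position
$$\Big(b_{i+1},\ a_i+2+\tfrac32(b_{i+1}-b_i-2)\Big)=(b_{i+1},a_{i+1}-2).$$

**Part 4: End cells.** Suppose that the cell is in position $(\sigma,\rho)=(b'_i,a'_i-2)$ and its post has level $2i+1$. The u-value of the post is $\sigma$ or $\sigma+1$. Node Counting makes a trip to the outer port with target $\sigma+2$. It then exits through the inner port, with exit value $a'_i$.

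When it comes back, the post has u-value $b'_{i+1}\ge\sigma+5$. It continues as follows, where each row shows the u-values after the move.

| Move | Center | Inner port | Outer port |
|---|---|---|---|
| re-entry | $\sigma+2$ | $\rho+4$ | $\rho+2$ |
| trip to the outer port, target $\sigma+3$ | $\sigma+3$ | $\rho+4$ | $\rho+4$ |
| trip to the inner port, target $\sigma+5$ | $\sigma+4$ | $\rho+8$ | $\rho+4$ |
| trip to the outer port, target $\sigma+5$ | $\sigma+5$ | $\rho+8$ | $\rho+7$ |

The cell is now in position $(b'_i+5,a'_i+6)$. Since $b'_{i+1}-b'_i$ is odd, rounds lead to the position
$$\Big(b'_{i+1},\ a'_i+6+\tfrac32(b'_{i+1}-b'_i-5)\Big)=(b'_{i+1},a'_{i+1}-2).$$
This closes the induction. ∎

It remains to choose an admissible run that rarely gets from one end of the path to the other.

**Theorem 1** *For every $m\ge2$, Node Counting has a run on the tree $G_m$, with $n=7m+5$ states, such that*
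$$T_k\ge(3/2)^{k(m-1)}=(3/2)^{k(n-12)/7}\qquad\text{for all }k\ge1.$$
*Hence the maximum of $T_k$ over all runs on connected undirected graphs with at most $n$ states is $2^{\Theta(nk)}$, uniformly for $n\ge19$ and $k\ge1$.*

**Proof:** We divide the run of LRTA* into passes $1,2,\dots$. An odd pass starts at node $2m$ and ends on the first arrival at its target, node $0$. An even pass starts at node $0$ and ends on the first arrival at its target, node $2m$. At nodes $1$ and $2m-1$, ties are broken as admissibility requires. At all other nodes, they are broken away from the current target. Lemma 3 turns this into a run of Node Counting. By Lemma 1, every pass ends.

Consider the levels at the end of an odd pass. For $2\le j\le2m-1$, the last departure from $j$ took place during this pass and went left. Ties at $j$ are broken to the right during the pass, so this was a second departure, and $L_{j+1}=L_j+1$ held at that moment. Neither level has changed since.

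The last move of the pass gives $L_1=L_0+1$, and so $L_2\ge L_0$. Therefore
$$L_{2m}\ge L_0+2m-2.$$
The mirror image of this inequality holds at the end of an even pass.

Levels never decrease, and the starting node of each pass is the target of the next. Thus, at the end of pass $k$, one end cell has a level $2i+2\ge2k(m-1)$. By Lemmas 2 and 3, its inner port has u-value
$$a'_i\ge\tfrac32b'_i\ge(3/2)^{i+1}\ge(3/2)^{k(m-1)}.$$
The time $E_k$ at which Node Counting finishes pass $k$ is at least this large.

The leaves of $X_0$ are not visited before time $E_1$, so $T_1\ge E_1$. For $k\ge2$, the target cell of pass $k$ is not visited during $[E_{k-1},E_k)$. Hence $T_{k-1}\ge E_{k-1}$ implies $T_k\ge E_k$. This proves the lower bound, and Lemma 1 supplies the upper bound. ∎

## 3 Complexity of Repeated Coverage on a Given Graph

We now fix an arbitrary graph and consider all runs on it. Let
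$$\beta=\max\Big(1,\ \max_I\frac{|I|}{|N(I)|}\Big),$$
where $I$ ranges over the nonempty independent sets. Such a set is *tight* if $|I|=\beta|N(I)|$. It is *spanning* if the edges with an endpoint in $I$ form a connected graph on all of $S$. Each graph has exactly one of the following types.

- **Type A:** Every tight set is spanning. This includes the case that there is no tight set.
- **Type B:** Some tight set is not spanning, but $\beta=1$ or some other tight set is spanning.
- **Type C:** $\beta>1$ and no tight set is spanning.

We first assign weights to the states and edges. The construction is standard in matching theory. It is essentially the bottleneck decomposition of [Wu and Zhang, 2007], and the last assertion of Lemma 4 is in the spirit of the regularizable graphs of [Berge, 1978].

We use the supply and demand form of Hall's theorem [Gale, 1957]. Suppose that the two sides of a bipartite graph carry nonnegative supplies and demands with the same total. If no set of supply nodes has a supply larger than the demand of its neighbors, then there are nonnegative edge weights whose sums at the nodes equal the supplies and demands.

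Given weights $\pi(s)$ on the states, call an edge *balanced* if each endpoint minimizes $\pi$ among the neighbors of the other endpoint.

**Lemma 4** *There are state weights $1\le\pi(s)\le\beta$, with total $\Pi\le2n$, and edge weights $c_{vw}=c_{wv}\ge0$ with the following properties.*

1. *$\sum_wc_{vw}=\pi(v)$ for every state $v$, and every edge of positive weight is balanced.*
2. *If $\beta>1$, there is a tight set $I_1$ such that $N(I_1)=\{s:\pi(s)=\beta\}$, and every edge of positive weight at $N(I_1)$ has its other endpoint in $I_1$.*
3. *For types A and B, the balanced edges connect $S$.*
4. *For type A, the edges of positive weight connect $S$.*

**Proof:** We prove the first two properties by induction on $n$, for all graphs without isolated states, connected or not.

Suppose that $\beta=1$. For $Z\subseteq S$, the set $I=Z\setminus N(Z)$ is independent and satisfies $N(I)\subseteq N(Z)\setminus Z$. Hence
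$$|Z|=|I|+|Z\cap N(Z)|\le|N(I)|+|Z\cap N(Z)|\le|N(Z)|.\tag{1}$$
Hall's theorem, applied to two copies of $S$, gives a doubly stochastic matrix that is supported on adjacent pairs. Let $c$ be the average of this matrix and its transpose, and let $\pi\equiv1$.

Suppose that $\beta>1$. Let $I_1$ be a tight set that is maximal under inclusion. A spanning tight set is maximal, and we choose one if there is one. Put $\pi=1$ on $I_1$ and $\pi=\beta$ on $N(I_1)$. Hall's theorem gives weights on the edges at $I_1$ with these sums. The states of $I_1\cup N(I_1)$ have total weight $2|I_1|$.

Let $G'$ be the graph induced by the remaining states. If $Z$ is a nonempty independent set of $G'$, then $I_1\cup Z$ is independent and not tight, so $|Z|<\beta|N_{G'}(Z)|$. Thus $G'$, if nonempty, has no isolated states and has a smaller value of $\beta$. We weight it by induction and give all other edges weight zero.

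The edges at $I_1$ are balanced. Balanced edges of $G'$ stay balanced, because all additional neighbors of their endpoints have the larger weight $\beta$. This proves the first two properties.

The third property follows. If $\beta=1$, all edges are balanced. If $\beta>1$ and the type is A or B, then $I_1$ is spanning.

For the fourth property, we keep $\pi$ and choose $c$ more carefully. Suppose first that there is a tight set $I$, and take $I=I_1$ if $\beta>1$. It is spanning. Its nonempty proper subsets are not spanning and hence not tight, so Hall's inequalities for them are strict. Put a small weight $\varepsilon>0$ on every edge at $I$. The remaining supplies and demands still have equal totals and still satisfy Hall's inequalities. We thus obtain weights that are positive on all edges at $I$.

Suppose instead that there is no tight set. Then $\beta=1$, and $|Z|<|N(Z)|$ for every nonempty proper subset $Z$ of $S$. This follows from (1) if $Z\setminus N(Z)\ne\emptyset$, and from connectivity otherwise. The same perturbation gives a doubly stochastic matrix that is positive on all adjacent pairs, and we symmetrize it as before. ∎

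We measure the unevenness of the normalized counts by their Dirichlet energy. Such energies are familiar from the study of self-repelling random walks [Horváth et al., 2012]. Define
$$h_t(s)=\frac{u_t(s)}{\pi(s)},\qquad z_t=h_t(s_t),\qquad\mathcal E_t=\sum_{\{v,w\}}c_{vw}\big(h_t(v)-h_t(w)\big)^2.$$
If $\{s_t,w\}$ is a balanced edge, then $u_t(s_{t+1})\le u_t(w)$ and $\pi(s_{t+1})\ge\pi(w)$. Hence
$$z_{t+1}\le h_t(w)\qquad\text{for every balanced edge }\{s_t,w\}.\tag{2}$$
In particular, every term of the following sum is nonnegative:
$$D_t=\sum_w\frac{c_{s_tw}}{\pi(s_t)}\big(h_t(w)-z_{t+1}\big).$$

**Lemma 5** *Every run has the following two properties.*

1. *$\mathcal E_t+2\sum_{i<t}D_i\le t$ for all $t$.*
2. *For every interval of length $\ell$, at most $2n\ell+n$ times $t$ have $z_t$ in that interval.*

**Proof:** Step $i$ adds $1/\pi(s_i)$ to $h(s_i)$ and changes no other value. Expanding the squares gives
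$$\mathcal E_{i+1}-\mathcal E_i=2\sum_w\frac{c_{s_iw}}{\pi(s_i)}\big(z_i-h_i(w)\big)+\frac1{\pi(s_i)}\le2(z_i-z_{i+1})-2D_i+1.$$
Summing over $i<t$ proves the first property, because $\mathcal E_0=z_0=0$ and $z_t\ge0$.

At successive visits to a state $s$, the values of $z$ are $0,1/\pi(s),2/\pi(s),\dots$. At most $\pi(s)\ell+1$ of them lie in the interval. Summing over $s$ proves the second property. ∎

**Theorem 2** *Every run of Node Counting on a connected undirected graph satisfies*
$$T_k=\begin{cases}\Theta(k)&\text{for type A,}\\ \Theta(k^2)&\text{for type B,}\\ 2^{\Theta(k)}&\text{for type C,}\end{cases}$$
*as $k\to\infty$, with constants that depend only on the graph. For types A and B, moreover, $T_k\le64n^6k^2$ for all $k$, and $u_t(s)/t$ converges to $\pi(s)/\Pi$ for every state $s$. For type C, the vector $u_t/t$ converges in no run.*

**Proof:** The bound $T_k\ge k$ is trivial, and Lemma 1 gives $T_k=2^{O(k)}$. We prove the other four bounds in turn.

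**Part 1: The quadratic upper bound for types A and B.** Fix $t\ge1$. For $i<t$, inequality (2), the Cauchy–Schwarz inequality and Lemma 5 give
$$z_{i+1}-z_i\le\sum_w\frac{c_{s_iw}}{\pi(s_i)}\big(h_i(w)-h_i(s_i)\big)\le\sqrt{\mathcal E_i}\le\sqrt t.\tag{3}$$

Let $\{v,w\}$ be a balanced edge and let $\zeta=h_t(w)$. At least $u_t(v)-\pi(v)\zeta-1$ of the visits to $v$ before time $t$ have $z>\zeta$. By (2), each of them is followed immediately by a value $z\le\zeta$. By (3), the sequence $z$ must then take a value in $(\zeta,\zeta+\sqrt t\,]$ no later than the next such visit. Lemma 5 allows at most $2n\sqrt t+n$ values in this interval. Therefore
$$h_t(v)-h_t(w)\le2n\sqrt t+n+2\le4n\sqrt t.$$

The balanced edges connect $S$, and the $\pi$-weighted average of $h_t$ is $t/\Pi$. It follows that
$$|h_t(s)-t/\Pi|\le4n^2\sqrt t\qquad\text{for all }s\text{ and all }t\ge0.\tag{4}$$
This proves the convergence of the frequencies.

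The state that completes covering $k+1$ has the same u-value at times $T_k$ and $T_{k+1}$. Applying (4) to it at both times gives
$$T_{k+1}-T_k\le8n^3\big(\sqrt{T_{k+1}}+\sqrt{T_k}\big).$$
Thus $\sqrt{T_{k+1}}-\sqrt{T_k}\le8n^3$, and $T_k\le64n^6k^2$.

**Part 2: The quadratic lower bound for type B.** Let $Z$ be a tight set that is not spanning. We have
$$|Z|\le\sum_{v\in Z}\pi(v)=\sum_{v\in Z}\sum_{w\in N(Z)}c_{vw}\le\sum_{w\in N(Z)}\pi(w)\le\beta|N(Z)|=|Z|.$$
Equality holds throughout. So the edges at $Z$ have total weight $|Z|$, and they include all edges of positive weight at $N(Z)$. Consequently,
$$\sum_{w\in N(Z)}u_t(w)-\sum_{v\in Z}u_t(v)=\sum_{v\in Z}\sum_{w\in N(Z)}c_{vw}\big(h_t(w)-h_t(v)\big)\le\sqrt{|Z|\,\mathcal E_t}\le\sqrt{nt}.$$

Call a move from $N(Z)$ to a state outside $Z$ an *escape*. Every visit to $Z$, except possibly at time zero, is preceded by a move from $N(Z)$. The first $t$ moves therefore include at most $\sqrt{nt}+1$ escapes.

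On the other hand, any two consecutive coverings include an escape. The first of them visits $Z$. From that visit to the end of the second covering, the run reaches every state. Since $Z$ is not spanning, it must use an edge with no endpoint in $Z$, and the first such move is an escape. Hence $\lfloor k/2\rfloor\le\sqrt{nT_k}+1$, and
$$T_k\ge\frac{(k-3)^2}{4n}\qquad\text{for }k\ge3.$$

**Part 3: The linear upper bound for type A.** Let $\gamma$ be the smallest positive value of $c_{vw}/\pi(v)$, and put $K=n(2n)^n$. Fix an integer
$$W>2K\,(4nK/\gamma+n).$$
Divide the run into windows of $W$ consecutive steps. Call a window *good* if its values $D_i$ sum to at most $W$. By Lemma 5, at least $k$ of the first $2k$ windows are good. We show that every good window visits every state, which implies $T_k\le2kW$.

Fix a good window, and let $x(s)$ be the number of its visits to $s$. At most $W/(2K)$ of its steps have $D_i>2K$.

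Let $c_{vw}>0$, and consider a step $i$ of the window with $s_i=v$ and $D_i\le2K$. All terms of $D_i$ are nonnegative, so
$$h_i(w)-2K/\gamma\le z_{i+1}\le h_i(w).$$
During the window, $h(w)$ increases by at most $x(w)$. The values $z_{i+1}$ for all these steps thus lie in one interval of length $x(w)+2K/\gamma$. Lemma 5 now gives
$$x(v)\le2n\,x(w)+B,\qquad\text{where }B=\frac W{2K}+\frac{4nK}\gamma+n<\frac WK.$$

The edges of positive weight connect $S$. If some state had $x=0$, this inequality would give $x(v)\le(2n)^nB$ for every $v$. Then $W=\sum_vx(v)\le KB<W$, a contradiction.

**Part 4: The exponential lower bound for type C.** We show that there are $\varepsilon>0$ and $k_0$ such that, in every run,
$$T_{k+3}\ge(1+\varepsilon)T_k\qquad\text{for }k\ge k_0.\tag{5}$$
Suppose not. Then there is a sequence of runs and of indices $k\to\infty$ for which $t=T_k$ satisfies $T_{k+3}-t=o(t)$. By passing to a subsequence, we may assume that $u_t/t$ converges to a vector $f$.

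By Lemma 1, all entries of $f$ are positive. By Lemma 5,
$$\frac{f(v)}{\pi(v)}=\frac{f(w)}{\pi(w)}\qquad\text{whenever }c_{vw}>0.\tag{6}$$
An edge of positive weight at $I_1$ joins states of weights $1$ and $\beta$. Hence $f_{\max}\ge\beta f_{\min}>f_{\min}$.

Node Counting can always return to the state that it just left, so
$$u_{i+2}(s_{i+2})\le u_i(s_i)+1.$$
For $T_k\le i\le T_{k+3}$ we have $u_i=tf+o(t)$ uniformly, and $f$ has finitely many entries. Far enough along the sequence, it follows that
$$f(s_{i+2})\le f(s_i)\qquad\text{for }T_k\le i\le T_{k+3}-2.$$

Covering $k+1$ visits a state with $f=f_{\min}$ at some time $i_0$. Covering $k+3$ visits a state with $f=f_{\max}$ at some time $i_1$. Within $[i_0,i_1]$, we then have $f(s_i)=f_{\min}$ at all times with the parity of $i_0$, and $f(s_i)=f_{\max}$ at all times with the parity of $i_1$. The two parities must differ. So this part of the run, which contains all of covering $k+2$, alternates between
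$$I=\{s:f(s)=f_{\min}\}\qquad\text{and}\qquad J=\{s:f(s)=f_{\max}\}.$$

In particular, the run moves from every $v\in I$ to a state in $J$. It moves to a neighbor with the smallest u-value, so all neighbors of $v$ lie in $J$. Thus $I$ is independent. It is also spanning, since covering $k+2$ uses only edges at $I$.

For $v\in I$, choose $w$ with $c_{vw}>0$. By (6),
$$\pi(w)/\pi(v)=f_{\max}/f_{\min}\ge\beta.$$
This forces $\pi(w)=\beta$, and Lemma 4 gives $v\in I_1$. The tight set $I_1$ therefore contains $I$ and is spanning. This is impossible for type C. We have proved (5), and with it $T_k=2^{\Omega(k)}$.

Finally, suppose that $u_t/t$ converged in some run. By Lemma 1, the limit would be positive at every state. For each $\delta>0$ and all large $t$, every state would then be visited between times $t$ and $(1+\delta)t$. This would give $T_{k+1}/T_k\to1$, contrary to (5). ∎

Type C can often be recognized from the leaves of the graph.

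**Corollary 1** *Suppose that a connected bipartite graph has two leaves at odd distance and no perfect matching. Then $T_k=2^{\Theta(k)}$ in every run.*

**Proof:** Hall's theorem gives $\beta>1$. Suppose that $I$ is a spanning tight set. Then $I$ is one side of the bipartition, so one of the two leaves lies in $N(I)$. Removing the neighbor of this leaf from $I$ decreases $|I|$ by one and $|N(I)|$ by at least one. Since $\beta>1$, the remaining set is nonempty and has a ratio larger than $\beta$, which is impossible. The graph therefore has type C. ∎

## 4 Conclusion

Covering an undirected graph $k$ times can take Node Counting $2^{\Theta(nk)}$ steps, even on trees of maximum degree three, whereas LRTA* needs $O(n^2k)$ steps. Our proof of this joint dependence on $n$ and $k$ uses adversarial tie-breaking. Whether the dependence on $k$ alone is linear, quadratic or exponential is a property of the graph, and no tie-breaking rule changes it.

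All three types occur among simple graphs.

- Connected regular graphs have type A. They have $\beta=1$, and counting edges shows that a tight set must be one side of a bipartition.
- Trees with a perfect matching and at least four states have type B, because a single leaf is tight and not spanning.
- By Corollary 1, the trees of [Szymanski and Koenig, 1998] have type C. So does the tree with five states that results from subdividing one edge of a star with three leaves.

Theorem 2 also shows that Node Counting visits all states equally often in the long run exactly when $\beta=1$, that is, when the graph has a fractional perfect matching.

Two questions remain open. We have not determined the best constant in the exponent of Theorem 1. We also do not know whether a lower bound of $2^{\Omega(nk)}$ holds on some family of graphs when ties are broken uniformly at random.

## References

[Akash et al., 2017] A. K. Akash, S. P. Fekete, S. K. Lee, A. López-Ortiz, D. Maftuleac, and J. McLurkin. Lower bounds for graph exploration using local policies. *Journal of Graph Algorithms and Applications*, 21(3):371–387.

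[Berge, 1978] C. Berge. Regularisable graphs I. *Discrete Mathematics*, 23:85–89.

[Cooper et al., 2011] C. Cooper, D. Ilcinkas, R. Klasing, and A. Kosowski. Derandomizing random walks in undirected graphs using locally fair exploration strategies. *Distributed Computing*, 24(2):91–99.

[Gale, 1957] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082.

[Horváth et al., 2012] I. Horváth, B. Tóth, and B. Vető. Diffusive limits for "true" (or myopic) self-avoiding random walks and self-repellent Brownian polymers in $d\ge3$. *Probability Theory and Related Fields*, 153:691–726.

[Koenig, 2010] S. Koenig. Open problem: Analyzing ant robot coverage. In *Proceedings of the Conference on Learning Theory*.

[Koenig et al., 2001] S. Koenig, B. Szymanski, and Y. Liu. Efficient and inefficient ant coverage methods. *Annals of Mathematics and Artificial Intelligence*, 31:41–76.

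[Korf, 1990] R. Korf. Real-time heuristic search. *Artificial Intelligence*, 42:189–211.

[Malpani et al., 2005] N. Malpani, Y. Chen, N. H. Vaidya, and J. L. Welch. Distributed token circulation in mobile ad hoc networks. *IEEE Transactions on Mobile Computing*, 4(2):154–165.

[Szymanski and Koenig, 1998] B. Szymanski and S. Koenig. The complexity of Node Counting on undirected graphs. Technical report, Rensselaer Polytechnic Institute.

[Tóth and Werner, 1998] B. Tóth and W. Werner. The true self-repelling motion. *Probability Theory and Related Fields*, 111:375–452.

[Wu and Zhang, 2007] F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. In *Proceedings of the ACM Symposium on Theory of Computing*, pages 354–363.
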